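\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[margin=1in]{geometry}

\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\id}{\mathbb{I}}
\newcommand{\I}{\mathrm{I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\ketbra}[1]{|#1\rangle\langle #1|}
\newcommand{\av}[1]{\langle #1\rangle}

\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}

\begin{document}

\title{Entanglement assisted multicast to many identical receivers:\\ A sharp logarithmic law}
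\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sender wishes to deliver one classical message to $K\geq 2$ receivers, each of whom sees the same quantum channel with a $d$-dimensional output. If she shares a separate entangled state with each receiver, the capacity increases by at most $\frac{2}{K}\log d$ bits. We show that multipartite entanglement obeys a very different law, and we determine this law up to an additive constant. For $K\leq d$, the assisted capacity $C_E$ and the unassisted capacity $C$ satisfy $C_E\leq \log\frac{d}{K}+\frac{\log K}{\log d}\,C+11$, and explicit channels come within $15$ bits of this bound throughout the range of $d$, $K$ and $C$. For $K\geq d$ the gain is at most $19(d/K)^{1/3}$. In particular, for even $d\geq 2K$, a channel of unassisted capacity below $1.45$ bits, whose input dimension is exponential in $d$, carries $\log\frac{d}{2K}$ bits to all $K$ receivers at once. For a single use with $M$ messages, where $M$ and $K$ are large and success is averaged over the receivers, the threshold beyond which entanglement cannot help is at $MK$ of order $d$. The protocols use position-based decoding on an antisymmetric state. The converse for the capacity follows from an entropy inequality for arbitrary multipartite states, which is itself tight up to an additive constant.
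\end{abstract}

\section{Introduction}

A radio station does not have to slow down when one more listener tunes in. If all the listeners hear it through the same kind of noise, then a code that is good for one of them is good for each, and Shannon's capacity \cite{Shannon} is the rate at which the whole audience can be served. The same holds for quantum channels, as long as the parties share nothing in advance.

Entanglement raises the capacity of quantum channels \cite{BennettW92,BSST02}, but it also breaks this argument. A codebook can be copied for every listener, whereas entanglement is monogamous \cite{CKW00}. Anshu, Jain and Warsi \cite{AJW17} proposed position-based decoding as a general method for entanglement assisted networks, and one of their motivating examples is a satellite that transmits to several ground stations. This example raises a basic question. \emph{How many receivers can benefit from entanglement in the same transmission, and by how much?}

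We answer this question for a common message and \emph{identical receivers}. This means that the broadcast channel $\cN_{A\to B_1\ldots B_K}$ has the same marginal channel from $A$ to every $B_k$. The unassisted capacity $C$ is then the classical capacity of this marginal, so any loss caused by the number of receivers is due to the sharing of entanglement. Let $d$ be the dimension of each output. In the broadcast model of \cite{AJW17}, the sender Alice shares an independent state with each receiver. A short argument (Lemma \ref{lem:pair}) shows that the capacity with such pairwise entanglement satisfies
\begin{equation}\label{eq:pair}
C_{\mathrm{pair}}\leq \Big(1-\frac{2}{K}\Big)C+\frac{2}{K}\log d .
\end{equation}
This is what monogamy suggests: the advantage is divided among the receivers.

\vspace{0.1in}
\noindent{\bf The capacity with multipartite entanglement:} Let $C_E$ be the capacity when the $K+1$ parties may share any state. Our main theorem says that, up to an additive constant, the weight $\frac2K$ in Equation \ref{eq:pair} has to be replaced by $1-\frac{\log K}{\log d}$.

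\begin{theorem}\label{thm:main}
Let $K,d\geq 2$ be integers and let $\alpha=\frac{\log K}{\log d}$.
\begin{enumerate}
\item Every broadcast channel with $K$ identical receivers of output dimension at most $d$ satisfies
\begin{align*}
C_E&\leq \log\frac dK+\alpha\, C+11 &&\text{if } K\leq d,\\
C_E&\leq C+19\Big(\frac dK\Big)^{1/3} &&\text{if } K\geq d.
\end{align*}
\item If $K\leq d$, then for every $c\in[0,\log d]$ there is such a channel with $|C-c|\leq 2$ and
$$C_E\geq \log\frac dK+\alpha\, C-4 .$$
\item If $d$ is even and $K\leq d/2$, then there is such a channel $\cF_{d,K}$ with $C\leq\log e$ and $C_E\geq\log\frac{d}{2K}$.
\end{enumerate}
\end{theorem}

Thus the largest possible gain $C_E-C$ is $\log(1+d/K)+O(1)$. As a function of the number of receivers, it falls by one bit per doubling, up to a bounded error. For example, $\cF_{d,K}$ serves $K=\sqrt d$ receivers at rate $\frac12\log d-1$, while unlimited pairwise entanglement gives at most $\log e+o(1)$. The number of receivers who benefit is exponential in the number of bits that each of them gains.

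Some relation between the receivers is needed for a statement of this kind. If $\cN$ consists of $K$ parallel noiseless channels, then every receiver gains $\log d$ bits by superdense coding.

\vspace{0.1in}
\noindent{\bf Outline of the protocol:} The channel $\cF_{d,K}$ accepts $d/2$ fermions in $d$ modes and hands one fermion to each receiver. The exclusion principle prevents Alice from saying much with a single fermion, and we show that inputs entangled across many uses do not change this. Now let the parties share the antisymmetric state of $d$ particles, of which Alice holds $d/2$ and each receiver holds $j=\lfloor d/2K\rfloor$. A particle from Alice's share is antisymmetric with the particles of \emph{every} receiver. An unrelated particle passes the test for antisymmetry with probability at most $1/(j+1)$. With one copy of the state for each message, position-based decoding lets every receiver find the copy that Alice used.

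\vspace{0.1in}
\noindent{\bf The one-shot case:} Let $p_E(\cN,M)$ and $p_0(\cN,M)$ be the optimal success probabilities, with and without entanglement, for sending one of $M$ messages in a single use of $\cN$. The probabilities are averaged over messages and receivers. Here our converse also covers receivers that are not identical.

\begin{theorem}\label{thm:oneshot}
\begin{enumerate}
\item Let $\cN$ have $K\geq 50$ receivers. Suppose that either its input dimension is at most $d$, or its receivers are identical with output dimension at most $d$. Then
$$p_E(\cN,M)\leq p_0(\cN,M)+\sqrt{\frac{16d}{MK}+\frac2K}.$$
\item If $d$ is even and $2\leq K\leq d/2$, then $p_E(\cF_{d,K},M)\geq 1-\frac{8MK}{d}$ and $p_0(\cF_{d,K},M)\leq \frac2M$.
\end{enumerate}
\end{theorem}

For identical receivers and large $M$ and $K$, entanglement can therefore raise the success probability from nearly $0$ to nearly $1$ if $MK\ll d$. It is of negligible use on every channel if $MK\gg d$.

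\vspace{0.1in}
\noindent{\bf Outline of the converse:} We measure the receivers' shares of the entangled state jointly, and we use the outcome as shared randomness. The resulting separable state can be far from the original one. However, Theorem \ref{thm:sep} shows that a typical receiver does not notice the change unless his test accepts a portion of the output space of effective dimension $\Omega(K)$. Integrating this statement over tests of all sizes gives the following inequality, which makes no symmetry assumption and does not depend on the dimensions of the registers $U_k$.

\begin{theorem}\label{thm:entropy}
Let $K\geq2$. For every state $\rho_{U_1\ldots U_K}$ there is a measurement on $U_1\ldots U_K$, with outcome $X$, such that every extension $\rho_{BU_1\ldots U_K}$ with $|B|=d\geq 2$ satisfies
\begin{align}
\frac1K\sum_{k=1}^K S(B|U_k)&\geq \frac{\log K}{\log d}\,S(B|X)-11 &&\text{if }K\leq d,\label{eq:ent1}\\
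\frac1K\sum_{k=1}^K S(B|U_k)&\geq S(B|X)-19\Big(\frac dK\Big)^{1/3} &&\text{if }K\geq d.\label{eq:ent2}
\end{align}
\end{theorem}

Weak monotonicity says that the left hand side is nonnegative. Theorem \ref{thm:entropy} describes how it is forced up to a classical value as the number of observers grows.

\subsection*{Comparison to previous works}

Quantum broadcast channels without assistance were studied in \cite{YHD11}. Entanglement assisted bounds for independent messages were obtained in \cite{DHL10,AJW17,AJW18}. The work \cite{QSW18} treats private communication, and \cite{PDB21} treats a common message when only one of two receivers is assisted. The closest result in spirit is the exclusion principle for dense coding \cite{PPSS13}, by which one shared state cannot give two receivers an advantage over a noiseless channel. We are not aware of an earlier determination of how the advantage over noisy channels scales with the number of receivers. Our decoder is that of \cite{AJW17}. What is new on the achievability side is the choice of state and channel, together with the bound on the unassisted capacity.

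Brand\~ao, Piani and Horodecki \cite{BPH15} proved that correlations distributed to $K$ observers become classical as $K\to\infty$. Their error is of order $(D^6\log D/K)^{1/3}$, where $D$ is the dimension of the system being distributed, and it was improved by Qi and Ranard \cite{QR21}. Such estimates give no information when $K$ is below the dimension, which is the range of Equation \ref{eq:ent1}. The de Finetti theorems of \cite{CKMR07,JWX26} depend on the dimension of the extended registers, which is unbounded in our problem. Those of \cite{BCY11,BH13,LOCC26} depend only on $d$ but concern restricted measurements, and the usual conversion to trace distance leads to $K$ of order $d^2\log d$. Theorem \ref{thm:sep} needs only $K$ of order $d$, which is optimal.

The antisymmetric state is a familiar example of entanglement that can be widely shared \cite{CKMR07,CSW12}. Single-use output entropies of channels that remove a particle are studied in \cite{Reuvers26}. Our bound for many uses is related to the Hilbert--Schmidt estimates for fermionic reduced states in \cite{Christiansen24,Visconti25} and to the commutation index of \cite{ACKK24}. As in \cite{CSW12}, we control an entropy through the purity of a reduced state. The sources of the other tools are given where they are used.

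\section{Preliminaries}\label{sec:prelim}

All registers are finite dimensional, and $|A|$ is the dimension of $A$. Omitting a register from the subscript of a state means tracing it out. We write $\log$ for the logarithm to base $2$. The von Neumann entropy, conditional entropy and mutual information are $S(A)$, $S(A|B)$ and $\I(A:B)$. A \emph{test} is an operator $P$ with $0\preceq P\preceq\id$. Measurements have finitely many outcomes, and outcomes of probability zero are ignored. For Hermitian $G$ we set
$$\Var_\rho(G)=\Tr(\rho G^2)-(\Tr\rho G)^2=\min_{f\in\mathbb R}\Tr\big(\rho\,(G-f\id)^2\big),$$
which is concave in $\rho$.

The Holevo information $\chi(\Phi)$ of a channel $\Phi_{A\to B}$ is the maximum of $\I(X:B)$ over states $\sum_xp_x\ketbra x_X\otimes\Phi(\rho^x_A)$. Besides the chain rule and data processing, we use the following facts.

\begin{fact}[\cite{Holevo98,SW97}]\label{fact:hsw}
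The unassisted classical capacity of a channel $\Phi$ is $\sup_n\frac1n\chi(\Phi^{\otimes n})$.
\end{fact}

\begin{fact}[Quantum Stein's lemma, \cite{HP91}]\label{fact:stein}
If $r<\I(B:U)_\rho$, there are tests $\Pi_n$ with $\Tr(\Pi_n\rho_{BU}^{\otimes n})\to1$ and $\Tr(\Pi_n(\rho_B\otimes\rho_U)^{\otimes n})\leq2^{-nr}$ for all large $n$.
\end{fact}

\begin{fact}[Hayashi--Nagaoka inequality, \cite{HN03}]\label{fact:hn}
For a test $P$ and an operator $T\succeq0$,
$$\id-(P+T)^{-1/2}P(P+T)^{-1/2}\preceq 2(\id-P)+4T,$$
where inverses are taken on the support.
\end{fact}

\begin{fact}[Frenkel's formula \cite{Frenkel23}, in the variables of \cite{HT24}]\label{fact:frenkel}
For positive semidefinite $\rho,\sigma$ with $\mathrm{supp}(\rho)\subseteq\mathrm{supp}(\sigma)$,
$$\Tr\rho(\ln\rho-\ln\sigma)=\Tr(\rho-\sigma)+\int_1^\infty\Big(\frac{\Tr(\rho-t\sigma)_+}{t}+\frac{\Tr(\sigma-t\rho)_+}{t^2}\Big)dt,$$
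where $\Tr(G)_+$ is the maximum of $\Tr(PG)$ over tests $P$.
\end{fact}

We need two lemmas. The first bounds the correlation of two operators that overlap on a register $B$.

\begin{lemma}\label{lem:cs}
Let $\rho_{BUV}$ be a state, and let $F_{BU}$ and $G_{BV}$ be Hermitian. Then
$$|\Tr(\rho\, FG)|^2\leq \Tr\big((\id_B\otimes\rho_U)F^2\big)\cdot\Tr\big((\id_B\otimes\rho_V)G^2\big).$$
\end{lemma}

\begin{proof}
Let $\sum_a\ket a_B\ket{\psi_a}$ be a purification of $\rho$. Write $F=\sum_{a,b}\ket a\bra b\otimes F_{ab}$, and similarly for $G$. The operators $F_{ab}$ and $G_{bc}$ act on different registers, and $G_{bc}^\dagger=G_{cb}$. Hence
$$\Tr(\rho\,FG)=\sum_{a,b,c}\bra{\psi_a}F_{ab}G_{bc}\ket{\psi_c}=\sum_{a,b,c}\langle G_{cb}\psi_a\,|\,F_{ab}\psi_c\rangle.$$
We have $\sum_{a,b,c}\|F_{ab}\psi_c\|^2=\Tr(\rho_U\Tr_BF^2)$, and likewise for $G$. The Cauchy--Schwarz inequality completes the proof.
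\end{proof}

The second lemma concerns three symmetric parties. One measurement by the first party predicts every observable on which the parties nearly agree.

\begin{lemma}\label{lem:three}
Let $\rho_{123}$ be a permutation invariant state on three copies of a register, and let $\eta>0$. There is a measurement $\{E_y\}$ on one copy such that, with $p_y\rho^y=\Tr_1((E_y\otimes\id)\rho_{12})$, every Hermitian $G$ satisfies
$$\sum_yp_y\Var_{\rho^y}(G)\leq5\Big(\Tr(\rho_1G^2)-\Tr(\rho_{12}\,G\otimes G)\Big)+\eta\,\Tr(\rho_1G^2).$$
\end{lemma}

The proof is in Appendix \ref{app:three}.

\section{Replacing the shared state by a separable state}\label{sec:sep}

For a test $P$ on $BU$ and a state $\rho_U$, we call
$$\nu(P)=\Tr\big(P\,(\id_B\otimes\rho_U)\big)$$
the \emph{size} of $P$. If $U$ is classical and $P$ is a projector, this is the average dimension of the subspace of $B$ that $P$ accepts. The error in the next theorem depends on the sizes of the tests and on no dimension.

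\begin{theorem}\label{thm:sep}
Let $K\geq50$. For every state $\rho_{U_1\ldots U_K}$ there are a measurement on $U_1\ldots U_K$, with outcome probabilities $p_x$, and states $\tau^x_{U_k}$ with $\sum_xp_x\tau^x_{U_k}=\rho_{U_k}$, such that the following holds. Let $\rho_{BU_1\ldots U_K}$ be any extension, let $\rho^x_B$ be the state of $B$ given the outcome $x$, and set
$$\sigma_{BU_k}=\sum_xp_x\,\rho^x_B\otimes\tau^x_{U_k}.$$
Then, for all tests $P_k$ on $BU_k$ of average size $\nu=\frac1K\sum_k\nu(P_k)$,
$$\Big|\frac1K\sum_{k=1}^K\Tr\big(P_k(\rho_{BU_k}-\sigma_{BU_k})\big)\Big|\leq\sqrt{\frac{16\nu+2}{K}}.$$
\end{theorem}

\begin{proof}
{\bf The measurement:} Let $V_1,\ldots,V_K$ be copies of $V=\bigoplus_kU_k$. Choose a uniformly random permutation $\pi$ of $\{1,\ldots,K\}$ and embed $U_{\pi(i)}$ in $V_i$. The resulting state $\tilde\rho$, averaged over $\pi$, is invariant under permutations of $V_1,\ldots,V_K$.

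Let $n=\lfloor K/3\rfloor$ and fix disjoint blocks $I_1,I_2,I_3$ of $n$ positions each. Apply Lemma \ref{lem:three} to the state $\tilde\rho$ on these three blocks, with $\eta=\frac1{20K}$. Perform the resulting measurement on $I_1$, with outcome $y$, and on $I_2$, with outcome $y'$. The outcome of our measurement is $x=(\pi,y,y')$.

Let $k=\pi(i)$. If $i\notin I_1$, let $\tau^x_{U_k}$ be the state of $U_k$ given $(\pi,y)$ in the experiment where only $I_1$ is measured. If $i\in I_1$, let it be the state of $U_k$ given $(\pi,y')$ in the experiment where only $I_2$ is measured. For each fixed $\pi$ these states average to $\rho_{U_k}$. Nothing so far depends on the extension or on the tests.

\vspace{0.1in}
\noindent{\bf Reduction to one position:} Let $P=\bigoplus_kP_k$, a test on $BV$. It satisfies $\Tr(P(\id_B\otimes\tilde\rho_V))=\nu$. Consider the experiment where only $I_1$ is measured. Put $z=(\pi,y)$, and let $\omega=\sum_zp_z\ketbra z\otimes\omega^z$ be the joint state of $z$, $B$ and the unmeasured positions. We write $\av\cdot$ for expectation in $\omega$. For $i\notin I_1$ define
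$$N_i=\sum_z\ketbra z\otimes\Tr_V\big((\id_B\otimes\omega^z_{V_i})P\big),\qquad D_i=P_{BV_i}-N_i.$$
The operator $N_i$ is a test on $z$ and $B$, so $\|D_i\|\leq1$. Moreover,
$$\av{P_{BV_i}}=\frac1K\sum_k\Tr(P_k\rho_{BU_k}),\qquad \av{N_i}=\sum_xp_x\Tr\big(P_{\pi(i)}\,\rho^x_B\otimes\tau^x_{U_{\pi(i)}}\big).$$
The second identity follows by summing over $y'$, on which $\tau^x_{U_{\pi(i)}}$ does not depend. The average of its right hand side over all $K$ positions $i$ is $\frac1K\sum_k\Tr(P_k\sigma_{BU_k})$. Positions in $I_1$ are handled by exchanging the roles of $I_1$ and $I_2$. So it suffices to prove $\av{D_i}^2\leq(16\nu+2)/K$ for $i\notin I_1$.

Permuting the unmeasured positions, and relabelling $\pi$ accordingly, preserves $\omega$ and permutes the operators $D_i$. Therefore $\av{D_i}$ does not depend on $i$, and $\kappa=\av{D_iD_j}$ is the same real number for all $i\neq j$. It follows that
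\begin{equation}\label{eq:second}
\av{D_i}^2\leq\Big\langle\Big(\frac1{K-n}\sum_{j\notin I_1}D_j\Big)^2\Big\rangle\leq\frac1{K-n}+|\kappa|\leq\frac2K+|\kappa|.
\end{equation}

\vspace{0.1in}
\noindent{\bf Bounding the correlation:} For $r=2,3$, let $D^{(r)}$ be the average of $D_i$ over $i\in I_r$. Then $\kappa=\av{D^{(2)}D^{(3)}}$. Expand $P=\sum_sb_s\otimes O_s$, where the $b_s$ form a Hilbert--Schmidt orthonormal basis of Hermitian operators on $B$. The $O_s$ are Hermitian, and
\begin{equation}\label{eq:size}
\sum_s\Tr(\tilde\rho_VO_s^2)=\Tr\big((\id_B\otimes\tilde\rho_V)P^2\big)\leq\nu.
\end{equation}
Let $G_s$ be the average of $O_s$ over the $n$ positions of a block. Given $z$, the operator $D^{(r)}$ equals $\sum_sb_s\otimes\big(G_s-\Tr(\omega^z_{I_r}G_s)\id\big)$. Apply Lemma \ref{lem:cs} for each $z$, and then the Cauchy--Schwarz inequality to the sum over $z$. This gives
$$|\kappa|\leq\max_{r=2,3}\ \sum_s\sum_zp_z\Var_{\omega^z_{I_r}}(G_s).$$
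By concavity of the variance, the right hand side can only increase if we condition on $y$ alone. It is then bounded by Lemma \ref{lem:three}.

To evaluate that bound, put $u_s=\Tr(\tilde\rho_{V_1}O_s^2)$ and $v_s=\Tr(\tilde\rho_{V_1V_2}O_s\otimes O_s)$. The square of the sum of $O_s$ over all $K$ positions has nonnegative expectation, so $v_s\geq-u_s/(K-1)$. Thus
$$\Tr(\tilde\rho_{I_1}G_s^2)-\Tr(\tilde\rho_{I_1I_2}G_s\otimes G_s)=\frac{u_s-v_s}n\leq\frac{Ku_s}{n(K-1)},\qquad\Tr(\tilde\rho_{I_1}G_s^2)\leq u_s.$$
Using Equation \ref{eq:size}, $n\geq(K-2)/3$ and $K\geq50$, we obtain
$$|\kappa|\leq\Big(\frac{15K}{(K-1)(K-2)}+\frac1{20K}\Big)\nu\leq\frac{16\nu}K.$$
Together with Equation \ref{eq:second}, this proves the theorem.
\end{proof}

Since $\nu\leq|B|$, the average trace distance between $\rho_{BU_k}$ and the separable state $\sigma_{BU_k}$ is at most $\sqrt{(16|B|+2)/K}$. The linear dependence on $|B|$ of the number of copies cannot be improved. Indeed, the antisymmetric state of two $d$-dimensional particles has an extension with $K=d-1$, and it is at trace distance $\frac12$ from the separable states.

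\section{One-shot multicast}\label{sec:oneshot}

\subsection*{Description of task}

Alice receives a uniformly random message $m\in\{1,\ldots,M\}$ and uses the channel $\cN_{A\to B_1\ldots B_K}$ once. The receivers cannot communicate, and each of them tries to output $m$. We write $\cN_k$ for the marginal channel from $A$ to $B_k$.

\begin{definition}\label{def:code}
An entanglement assisted code with $M$ messages consists of
\begin{itemize}
\item a state $\theta_{E_0E_1\ldots E_K}$, where Alice holds $E_0$ and receiver $k$ holds $E_k$;
\item an encoding channel $\cE_m:E_0\to A$ for each message $m$;
\item a measurement $\{P_{k,m}\}_m$ on $B_kE_k$ for each receiver $k$.
\end{itemize}
Its success probability is $\frac1{KM}\sum_{k,m}\Tr\big(P_{k,m}\,\cN_k\circ\cE_m(\theta_{E_0E_k})\big)$. The supremum over all codes is $p_E(\cN,M)$. The supremum over codes in which $\theta$ is a product state is $p_0(\cN,M)$.
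\end{definition}

The success probability is linear in $\theta$, so mixtures of product states do not achieve more than $p_0(\cN,M)$.

\subsection*{An achievability protocol}

The point-to-point protocol of \cite{AJW17} can be run by all receivers at once.

\begin{lemma}\label{lem:pbd}
Let $\psi_{AU_1\ldots U_K}$ be a state. Suppose that for each $k$ there is a test $\Pi_k$ on $B_kU_k$ with
$$\Tr\big(\Pi_k\,\cN_k(\psi_{AU_k})\big)\geq1-\eps,\qquad\Tr\big(\Pi_k\,\cN_k(\psi_A)\otimes\psi_{U_k}\big)\leq\beta.$$
Then $p_E(\cN,M)\geq1-2\eps-4M\beta$.
\end{lemma}

\begin{proof}
The parties share $M$ copies of $\psi$.

\noindent{\bf Encoding:} Alice sends the register $A$ of copy $m$.

\noindent{\bf Decoding:} Let $\Lambda_{k,m}$ be the test $\Pi_k$ acting on $B_k$ and copy $m$ of $U_k$, and let $\Lambda_k=\sum_m\Lambda_{k,m}$. Receiver $k$ uses the operators $\Lambda_k^{-1/2}\Lambda_{k,m}\Lambda_k^{-1/2}$, completed arbitrarily to a measurement.

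\noindent{\bf Probability of error:} If $m$ is sent, then $\Lambda_{k,m}$ accepts with probability at least $1-\eps$. Every other copy is independent of $B_k$, so $\Lambda_{k,m'}$ accepts with probability at most $\beta$ for $m'\neq m$. By Fact \ref{fact:hn}, receiver $k$ errs with probability at most $2\eps+4M\beta$.
\end{proof}

\begin{definition}\label{def:fermi}
Let $d=2h$ and $2\leq K\leq h$. The input of the channel $\cF_{d,K}$ is the antisymmetric subspace $\wedge^h\mathbb C^d$ of $(\mathbb C^d)^{\otimes h}$. The channel gives particle $k$ to receiver $k$ and discards the other $h-K$ particles.
\end{definition}

By antisymmetry the receivers are identical. We denote their common marginal by $\Phi_d$. In terms of the annihilation operators $c_1,\ldots,c_d$ on the fermionic Fock space,
\begin{equation}\label{eq:rdm}
\bra a\Phi_d(\rho)\ket b=\frac1h\Tr(\rho\,c_b^\dagger c_a).
\end{equation}

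Let $j=\lfloor h/K\rfloor$, so that $j+1\geq(h+1)/K$. Take the unique antisymmetric state of $d$ particles in $\mathbb C^d$. Put $h$ particles in $A$ and $j$ particles in each $U_k$, and discard the rest. Call the result $\Omega_{AU_1\ldots U_K}$. Any $r$ of the particles are maximally mixed on $\wedge^r\mathbb C^d$. In particular, $A$ is a valid input, and the state of $B_kU_k$ after the channel is maximally mixed on $\wedge^{j+1}\mathbb C^d$. Therefore
\begin{equation}\label{eq:fermiinfo}
\I(U_k:B_k)=\log\frac{d\binom dj}{\binom d{j+1}}=\log\frac{d(j+1)}{d-j}\geq\log\frac{h+1}K.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:oneshot}, part 2]
Use Lemma \ref{lem:pbd} with $\psi=\Omega$, and let $\Pi_k$ be the projector onto $\wedge^{j+1}\mathbb C^d$. This subspace is contained in $\mathbb C^d\otimes\wedge^j\mathbb C^d$, on which the product of the marginals is maximally mixed. So we may take $\eps=0$ and
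$$\beta=\frac{\binom d{j+1}}{d\binom dj}\leq\frac1{j+1}\leq\frac{2K}d.$$
This proves the bound on $p_E$.

The occupation number of any mode is at most one, so $\Phi_d(\rho)\preceq\frac2d\id$ for every state $\rho$. An unassisted receiver with measurement $\{P_m\}$ on $\mathbb C^d$ therefore succeeds with probability at most $\frac1M\sum_m\frac2d\Tr P_m=\frac2M$.
\end{proof}

\subsection*{A converse bound}

\begin{proof}[Proof of Theorem \ref{thm:oneshot}, part 1]
Under either hypothesis, there are a channel $\cM_{A\to B}$ with $|B|\leq d$ and channels $\cD_k$ such that $\cN_k=\cD_k\circ\cM$. We take $\cM$ to be the identity in the first case and the common marginal in the second.

Fix a code and apply Theorem \ref{thm:sep} to $\theta_{E_1\ldots E_K}$. Let $\theta^x_{E_0}$ be Alice's state given the outcome $x$. Keep the encoders and decoders, and replace $\theta$ by
$$\sum_xp_x\,\theta^x_{E_0}\otimes\tau^x_{E_1}\otimes\cdots\otimes\tau^x_{E_K}.$$
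The new code succeeds with probability at most $p_0(\cN,M)$.

For each $m$, the state $\cM\circ\cE_m(\theta)$ is an extension of $\theta_{E_1\ldots E_K}$. The states $\sigma_{BE_k}$ that Theorem \ref{thm:sep} assigns to it are exactly those that occur in the new code. Let $\nu_m$ be the average size of the tests $\cD_k^\dagger(P_{k,m})$ on $BE_k$. For each $k$ these tests sum over $m$ to the identity, so $\sum_m\nu_m=|B|\leq d$. The two success probabilities thus differ by at most
$$\frac1M\sum_m\sqrt{\frac{16\nu_m+2}K}\leq\sqrt{\frac{16d}{MK}+\frac2K}.\qedhere$$
\end{proof}

\section{Conditional entropy with many observers}\label{sec:entropy}

We first express conditional entropy through tests and their sizes. For a state $\rho_{BU}$ with $|B|=d$ and for $t\geq1$, define
$$f_\rho(t)=\min_P\Big(1-\Tr(P\rho)+\frac{\nu(P)}t\Big),\qquad g_\rho(t)=\max_P\big(\Tr(P\rho)-t\,\nu(P)\big),$$
where $P$ ranges over tests. Both optima are attained by projectors. The function $f_\rho$ is nonincreasing, and the choices $P=0$ and $P=\id$ show that
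\begin{equation}\label{eq:trivial}
0\leq f_\rho(t)\leq\min\{1,d/t\},\qquad g_\rho(t)\geq0.
\end{equation}
We have $\Tr(\rho-t\,\id_B\otimes\rho_U)_+=g_\rho(t)$ and $\Tr(\id_B\otimes\rho_U-t\rho)_+=d-tf_\rho(t)$. So Fact \ref{fact:frenkel}, applied to $\rho$ and $\id_B\otimes\rho_U$, gives
\begin{equation}\label{eq:integral}
1+S(B|U)_\rho\ln2=\int_1^\infty\big(f_\rho(t)-g_\rho(t)\big)\frac{dt}t.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:entropy}]
If $K\geq50$, take the measurement and the states $\sigma_{BU_k}$ from Theorem \ref{thm:sep}. Otherwise take the trivial measurement and $\sigma_{BU_k}=\rho_B\otimes\rho_{U_k}$. In both cases $\sigma_{U_k}=\rho_{U_k}$, so a test has the same size for the two states. Also $\sigma_{BU_k}\preceq\id_B\otimes\rho_{U_k}$, so $g_{\sigma_{BU_k}}(t)=0$ for $t\geq1$.

Let $f$, $g$ and $\bar f$ be the averages over $k$ of $f_{\rho_{BU_k}}$, $g_{\rho_{BU_k}}$ and $f_{\sigma_{BU_k}}$. Let $H$ and $\bar H$ be the averages of $S(B|U_k)_\rho\ln2$ and $S(B|U_k)_\sigma\ln2$. By Equation \ref{eq:integral} and data processing,
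\begin{equation}\label{eq:HH}
1+H=\int_1^\infty(f-g)\frac{dt}t,\qquad1+\bar H=\int_1^\infty\bar f\,\frac{dt}t,\qquad\bar H\geq S(B|X)\ln2.
\end{equation}

\begin{claim}\label{claim:fg}
For all $t\geq1$, we have $f(t)-g(t)\geq0$ and
$$\bar f(t)-\big(f(t)-g(t)\big)\leq\min\Big\{1,\ \frac dt,\ \sqrt{\frac{72t}K}\Big\}.$$
\end{claim}

\begin{proof}
Let $P$ and $Q$ be projectors on $BU_k$ and $BU_l$, where $k\neq l$. Expanding $(P+Q-\id)^2\succeq0$ gives $P+Q-\id\preceq PQ+QP$. By Lemma \ref{lem:cs},
$$\Tr(P\rho)+\Tr(Q\rho)-1\leq2\sqrt{\nu(P)\nu(Q)}\leq t\,\nu(P)+\frac{\nu(Q)}t.$$
Hence $g_{\rho_{BU_k}}(t)\leq f_{\rho_{BU_l}}(t)$, and averaging over $k\neq l$ gives $g\leq f$. With Equation \ref{eq:trivial}, this proves the upper bounds $1$ and $d/t$.

The third upper bound exceeds $1$ if $K<50$, so assume $K\geq50$. The tests that attain $f_{\rho_{BU_k}}(t)$ have size at most $t$, because $f_{\rho_{BU_k}}(t)\leq1$. Using the same tests for $\sigma_{BU_k}$, Theorem \ref{thm:sep} gives $\bar f(t)\leq f(t)+\sqrt{18t/K}$. The tests that attain $g_{\rho_{BU_k}}(t)$ have size at most $1$, because $g_{\rho_{BU_k}}(t)\geq0$. Since $g_{\sigma_{BU_k}}(t)=0$, Theorem \ref{thm:sep} gives $g(t)\leq\sqrt{18/K}$. Adding the two estimates proves the claim.
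\end{proof}

\noindent{\bf The case $K\leq d$:} Since $f-g\geq0$, we may discard the range $t>K$ from the first integral in Equation \ref{eq:HH}. By Claim \ref{claim:fg},
$$1+H\geq\int_1^K\bar f\,\frac{dt}t-\int_0^K\min\Big\{1,\sqrt{\frac{72t}K}\Big\}\frac{dt}t=\int_1^K\bar f\,\frac{dt}t-2-\ln72.$$
The function $\bar f$ is nonincreasing, and $\int_d^\infty\bar f\,\frac{dt}t\leq1$ by Equation \ref{eq:trivial}. Therefore
$$\int_1^K\bar f\,\frac{dt}t\geq\frac{\ln K}{\ln d}\int_1^d\bar f\,\frac{dt}t\geq\frac{\ln K}{\ln d}\,\bar H.$$
Equation \ref{eq:ent1} follows, as $(3+\ln72)/\ln2<11$.

\vspace{0.1in}
\noindent{\bf The case $K\geq d$:} By Equation \ref{eq:HH} and Claim \ref{claim:fg},
$$\bar H-H\leq\int_0^\infty\min\Big\{\frac dt,\sqrt{\frac{72t}K}\Big\}\frac{dt}t=3\Big(\frac{72d}K\Big)^{1/3}.$$
Equation \ref{eq:ent2} follows, as $3\cdot72^{1/3}/\ln2<19$.
\end{proof}

For even $d\geq2K$, the state $\Phi_d(\Omega)$ shows that Equation \ref{eq:ent1} is tight up to the additive constant. By Equation \ref{eq:fermiinfo} it has $S(B|U_k)\leq\log K+1$. On the other hand, every measurement on $U_1\ldots U_K$ leaves $S(B|X)\geq\log d-1$, since all outputs of $\Phi_d$ are at most $\frac2d\id$.

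\section{Asymptotic and i.i.d. case}\label{sec:iid}

\subsection*{Description of task}

The capacity $C_E(\cN)$ is the supremum of the rates $R$ for which $p_E(\cN^{\otimes n},\lceil2^{nR}\rceil)\to1$. The capacity $C(\cN)$ is defined in the same way from $p_0$. Since $K$ is fixed as $n\to\infty$, this is the same as requiring that all receivers succeed together with probability tending to one. For identical receivers with marginal $\Phi$, the capacity $C(\cN)$ is the classical capacity of $\Phi$.

The capacity $C_{\mathrm{pair}}(\cN)$ is obtained by restricting the shared state. All parties may share a classical random variable. Given its value, the state must be a product of $K$ bipartite states, one between Alice and each receiver.

\begin{lemma}\label{lem:pair}
Equation \ref{eq:pair} holds for $K\geq2$ identical receivers of output dimension at most $d$.
\end{lemma}

\begin{proof}
Consider a code for $n$ uses, and let the classical register $W$ contain the message and the shared random variable. Let $B^n$ be the result of applying $\Phi^{\otimes n}$ to Alice's input. Then $WE_kB^n$ and $WE_kB_k^n$ are in the same state. Put $\xi=\I(W:B^n)$, which is at most $nC$ by Fact \ref{fact:hsw}. The registers $E_1,\ldots,E_K$ are independent given $W$, so the chain rule gives
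$$\sum_k\I(E_k:B^n|W)\leq\I(E_1\ldots E_K:B^n|W)\leq2S(B^n|W)\leq2(n\log d-\xi).$$
The message is independent of the shared resources. Hence receiver $k$ has at most $\I(WE_k:B^n)=\xi+\I(E_k:B^n|W)$ bits of information about it. The average of this over $k$ is at most $(1-\frac2K)nC+\frac2Kn\log d$. Fano's inequality completes the proof.
\end{proof}

With unrestricted entanglement, standard arguments give a single-letter formula. The registers $U_k$ in it have finite but unbounded dimension.

\begin{lemma}\label{lem:formula}
For every broadcast channel,
$$C_E(\cN)=\sup_{\psi_{AU_1\ldots U_K}}\ \min_k\ \I(U_k:B_k)_{\cN(\psi)}.$$
\end{lemma}

\begin{proof}
Achievability follows from Lemma \ref{lem:pbd} applied to $\psi^{\otimes n}$, with the tests from Fact \ref{fact:stein}.

For the converse, consider codes of rate $R$ with vanishing error, and let $W$ contain the message. Let $B_{k,i}$ be the $i$-th output at receiver $k$, and let $B_{k,<i}$ be his earlier outputs. Fano's inequality, the independence of $W$ and $E_k$, and the chain rule give, for every $k$,
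$$n(R-o(1))\leq\I(W:E_kB_k^n)\leq\I(WE_k:B_k^n)\leq\sum_{i=1}^n\I(WE_kB_{k,<i}:B_{k,i}).$$
Choose $i$ uniformly at random and apply $\cN$ to the first $i-1$ inputs. Let $A$ be the $i$-th input. Let $U_k$ consist of $E_kB_{k,<i}$ and classical copies of $W$ and $i$. These registers are disjoint for different $k$, so they define one state $\psi_{AU_1\ldots U_K}$. It satisfies $\I(U_k:B_k)\geq R-o(1)$ for every $k$.
\end{proof}

\subsection*{The converse bound}

\begin{proof}[Proof of Theorem \ref{thm:main}, part 1]
Let $\Phi_{A\to B}$ be the common marginal, with $B$ enlarged so that $|B|=d$. Given $\psi_{AU_1\ldots U_K}$, apply Theorem \ref{thm:entropy} to $\Phi(\psi)$. The measurement does not act on $A$, so it prepares an ensemble of inputs, and $\I(X:B)\leq\chi(\Phi)\leq C$. If $K\leq d$, then
\begin{align*}
\min_k\I(U_k:B_k)&\leq S(B)-\frac1K\sum_kS(B|U_k)\\
&\leq(1-\alpha)S(B)+\alpha\,\I(X:B)+11\ \leq\ \log\frac dK+\alpha\,C+11.
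\end{align*}
If $K\geq d$, then Equation \ref{eq:ent2} gives the upper bound $C+19(d/K)^{1/3}$ in the same way. Now use Lemma \ref{lem:formula}.
\end{proof}

\subsection*{The unassisted capacity of the fermionic channel}

The exclusion principle bounds the information in one use of $\Phi_d$. To bound the capacity we must also allow inputs that are entangled across uses. The proof below uses the commuting operators $\gamma_p\otimes\gamma_p$, which are familiar from fermionic linear optics \cite{Bravyi05}.

\begin{lemma}\label{lem:purity}
For even $d$, every $n$ and every input state $\rho$,
$$\Tr\big(\Phi_d^{\otimes n}(\rho)^2\big)\leq(e/d)^n.$$
Consequently $\chi(\Phi_d^{\otimes n})\leq n\log e$.
\end{lemma}

\begin{proof}
Let $\gamma_{2a-1}=c_a+c_a^\dagger$ and $\gamma_{2a}=i(c_a^\dagger-c_a)$. These are $2d$ anticommuting Hermitian unitaries on the Fock space. For a set $J\subseteq\{1,\ldots,2d\}$ of even size, let $\Gamma_J=i^{|J|/2}\prod_{p\in J}\gamma_p$, with the product in increasing order. This operator is Hermitian. We regard an operator $Y$ on the input as an operator on the Fock space, and define the vector
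$$\cL(Y)=\Big(d^{-|J|/4}\,\Tr(Y\Gamma_J)\Big)_{|J|\text{ even}}.$$

\noindent{\bf One use:} Since $[c_b^\dagger,c_a]=2c_b^\dagger c_a-\delta_{ab}\id$, Equation \ref{eq:rdm} shows that $\Phi_d(Y)-\frac{\Tr Y}d\id$ has entries $\frac1d\Tr(Y[c_b^\dagger,c_a])$. This matrix is traceless, so
$$\|\Phi_d(Y)\|_2^2=\frac{|\Tr Y|^2}d+\frac1{d^2}\sum_{a,b}\big|\Tr(Y[c_b^\dagger,c_a])\big|^2.$$
The operators $[c_b^\dagger,c_a]$ are orthonormal for the inner product $2^{-d}\Tr(F^\dagger G)$. They lie in the span of the orthonormal family $\{\Gamma_J:|J|=2\}$. By Bessel's inequality, the last sum is at most $\sum_{|J|=2}|\Tr(Y\Gamma_J)|^2$. Hence $\|\Phi_d(Y)\|_2^2\leq\frac1d\|\cL(Y)\|^2$ for every complex matrix $Y$.

\vspace{0.1in}
\noindent{\bf Many uses:} The last inequality says that $\sqrt d\,\Phi_d$ is $\cL$ followed by a linear contraction between Hilbert spaces. Tensor products of such contractions are contractions. The numbers $\Tr(\rho\,\Gamma_{J_1}\otimes\cdots\otimes\Gamma_{J_n})$ are real, and so
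$$d^n\,\|\Phi_d^{\otimes n}(\rho)\|_2^2\leq\|\cL^{\otimes n}(\rho)\|^2=\Tr\big((\rho\otimes\rho)\,\Theta^{\otimes n}\big)\leq\|\Theta\|^n,\qquad\Theta=\sum_{|J|\text{ even}}d^{-|J|/2}\,\Gamma_J\otimes\Gamma_J.$$
Here each factor $\Theta$ acts on corresponding inputs in the two copies of $\rho$.

The operators $\gamma_p\otimes\gamma_p$ are commuting Hermitian unitaries. Expanding the product shows that $\Theta$ is the Hermitian part of
$$\prod_{p=1}^{2d}\Big(\id+\frac i{\sqrt d}\,\gamma_p\otimes\gamma_p\Big).$$
Each factor has norm $\sqrt{1+1/d}$, so $\|\Theta\|\leq(1+1/d)^d\leq e$. This proves the first statement.

The entropy of a state $\sigma$ is at least $-\log\Tr\sigma^2$. So every output of $\Phi_d^{\otimes n}$ has entropy between $n\log(d/e)$ and $n\log d$, which proves the second statement.
\end{proof}

\subsection*{Channels that meet the converse bound}

\begin{proof}[Proof of Theorem \ref{thm:main}, part 3]
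Lemma \ref{lem:purity} and Fact \ref{fact:hsw} give $C(\cF_{d,K})\leq\log e$. Lemma \ref{lem:formula} and Equation \ref{eq:fermiinfo} give $C_E(\cF_{d,K})\geq\log\frac d{2K}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}, part 2]
Let $h=\lfloor d/4\rfloor$. If $K>h$, then $\log\frac dK<2$. In this case the noiseless classical broadcast channel with $\lfloor2^c\rfloor$ symbols has the required properties, since $C_E\geq C\geq\alpha C$.

Suppose $K\leq h$, and put $L=d-2h\geq d/2$ and $q=c/\log d$. The input of our channel consists of an input to $\cF_{2h,K}$ and a register of dimension $L$. With probability $q$, the second register is measured in a fixed basis and every receiver gets the outcome. Otherwise the receivers get the outputs of $\cF_{2h,K}$. The unused input is discarded. The two kinds of output occupy orthogonal subspaces of $\mathbb C^d$, so each receiver knows which case occurred.

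\vspace{0.1in}
\noindent{\bf Without entanglement:} Using only the classical input gives $C\geq q\log L\geq c-1$. For an upper bound, consider $n$ uses and an input ensemble with label $X$. Condition on the set of uses with a classical output, which is independent of $X$. Suppose it has $r$ elements. Write $Y$ for the classical outputs and $B'$ for the others. Then, by Lemma \ref{lem:purity},
$$\I(X:YB')\leq\I(X:Y)+\I(XY:B')\leq r\log L+\chi(\Phi_{2h}^{\otimes(n-r)})\leq r\log L+n\log e.$$
The mean of $r$ is $qn$, so $C\leq c+\log e$.

\vspace{0.1in}
\noindent{\bf With entanglement:} In Lemma \ref{lem:formula}, use the state $\Omega$ for the fermionic input. For the other input, use a uniformly random symbol and place a copy of it in every $U_k$. By Equation \ref{eq:fermiinfo} and $h+1>d/4$,
$$C_E\geq q\log L+(1-q)\log\frac{h+1}K\geq q\log d+(1-q)\log\frac dK-2=\log\frac dK+\alpha\,c-2.$$
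Since $c\geq C-\log e$ and $\alpha\leq1$, the result follows.
\end{proof}

\subsection*{Conclusion}

For a common message and identical receivers, the largest gain from entanglement is $\log(1+d/K)$ up to an additive constant, whereas pairwise entanglement gains at most $\frac2K\log d$. Position-based decoding attains the larger value without modification, once it is given a suitable multipartite state.

Two questions remain. First, the channels that meet our bound have input dimension exponential in $d$, and we do not know the largest gain when the input dimension is polynomial in $d$. Second, for $K\gg d$ we have shown that the gain tends to zero, but we do not claim that the exponent $1/3$ is optimal.

\appendix

\section{Proof of Lemma \ref{lem:three}}\label{app:three}

The idea that agreement with a third party forces classical behaviour appears in \cite{KKMTV}, with a loss that depends on the number of observables. The argument below iterates the pretty good measurement \cite{HW94} along a binary tree. Its second moment calculation is that of Kesten and Stigum \cite{KS66}, as used for robust reconstruction on trees in \cite{JM04}.

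\begin{proof}
Write $\rho=\rho_1$. We may assume that $\rho$ is invertible. Indeed, compressing $G$ to the support of $\rho$ lowers the left hand side and $\Tr(\rho G^2)$ by the same nonnegative amount, and does not change $\Tr(\rho_{12}\,G\otimes G)$.

\vspace{0.1in}
\noindent{\bf A self-adjoint map:} Give the real space of Hermitian operators the inner product $(F,G)=\Tr(\rho^{1/2}F\rho^{1/2}G)$. Expanding in an eigenbasis of $\rho$ shows that $(G,G)\leq\Tr(\rho G^2)$. Define
$$\cT G=\rho^{-1/2}\,\Tr_2\big(\rho_{12}(\id\otimes G)\big)\,\rho^{-1/2}.$$
Then $(F,\cT G)=\Tr(\rho_{12}\,F\otimes G)$, so $\cT$ is self-adjoint. It maps positive operators to positive operators and fixes $\id$. It is therefore a contraction in the operator norm, and its eigenvalues lie in $[-1,1]$. Let $\cS$ be the span of the eigenvectors with eigenvalue at least $4/5$. All inverses of $\cT$ below are taken on $\cS$.

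\vspace{0.1in}
\noindent{\bf Improving an estimator:} An \emph{estimator} consists of a measurement $\{E_y\}$ and real linear functionals $\ell_y$ on $\cS$ such that $\sum_y\ell_y(F)E_y=F$ for all $F\in\cS$. Its second moment is the quadratic form $q(F)=\sum_y\Tr(\rho E_y)\,\ell_y(F)^2$. Any informationally complete measurement gives an estimator. Let $q_0$ be its second moment.

From one estimator we build another by setting
$$E'_{yz}=\rho^{-1/2}\,\Tr_{23}\big(\rho_{123}(\id\otimes E_y\otimes E_z)\big)\,\rho^{-1/2},\qquad\ell'_{yz}(F)=\frac{\ell_y(\cT^{-1}F)+\ell_z(\cT^{-1}F)}2.$$
The operators $E'_{yz}$ are positive and sum to $\id$. By symmetry of $\rho_{123}$, we have $\sum_{y,z}\ell'_{yz}(F)E'_{yz}=\cT\cT^{-1}F=F$. Since $\Tr(\rho E'_{yz})=\Tr(\rho_{12}\,E_y\otimes E_z)$, the new second moment is
$$q'(F)=\frac12\,q(\cT^{-1}F)+\frac12\,(F,\cT^{-1}F).$$
After $r$ steps it is
$$q_r(F)=2^{-r}q_0(\cT^{-r}F)+\sum_{s=0}^{r-1}2^{-s-1}(F,\cT^{-2s-1}F).$$
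The first term is at most a constant times $(25/32)^r(F,F)$, where the constant does not depend on $r$ or $F$. Summing the geometric series, we find that for large enough $r$,
\begin{equation}\label{eq:qr}
q_r(F)\leq\eta\,(F,F)+\big(F,\cT(2\cT^2-1)^{-1}F\big)\qquad\text{for all }F\in\cS.
\end{equation}
Fix such an $r$, and let $\{E_y\}$ and $\ell_y$ denote the resulting estimator.

\vspace{0.1in}
\noindent{\bf Predicting an observable:} Given $G$, let $G_0$ be its orthogonal projection onto $\cS$, and let $F=(2\cT^2-1)G_0$. Then $(F,F)\leq(G,G)$. Using $\ell_y(F)$ as a prediction for $G$, and then Equation \ref{eq:qr}, we get
\begin{align*}
\sum_yp_y\Var_{\rho^y}(G)&\leq\sum_yp_y\Tr\big(\rho^y(G-\ell_y(F)\id)^2\big)=\Tr(\rho G^2)-2(F,\cT G)+q_r(F)\\
&\leq\Tr(\rho G^2)-\big(G_0,\cT(2\cT^2-1)G_0\big)+\eta\,(G,G).
\end{align*}
For $\mu\geq4/5$ we have $\mu(2\mu^2-1)-(5\mu-4)=2(\mu-1)^2(\mu+2)\geq0$. For $\mu<4/5$ we have $5\mu-4<0$. Applying this to the eigenvalues of $\cT$ gives
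$$\big(G_0,\cT(2\cT^2-1)G_0\big)\geq5(G,\cT G)-4(G,G).$$
The lemma now follows from $(G,G)\leq\Tr(\rho G^2)$ and $(G,\cT G)=\Tr(\rho_{12}\,G\otimes G)$.
\end{proof}

\end{document}
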